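# Maximal Errors: A Short Convergence Proof for Robust-Power-HOOT

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the root estimate of Robust-Power-HOOT converges to its projected lower-bound target at rate $O(n^{-\zeta})$, with the original hypotheses and exponent. Each action is assigned one random variable that bounds its estimation error at all sample counts. The adaptive counts then cancel in the power-mean backup, and the theorem follows from a union bound and Minkowski's inequality at the root. The original theorem assumes two concentration properties of the search, and we examine both by the same method. Concentration of the edge estimates need not be assumed. Concentration of the arithmetic estimate cannot be omitted when the search uses direct visit counts. With aggregated counts and a suitable depth cutoff, we prove convergence without either assumption and obtain a larger exponent.

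## 1 Introduction

Monte Carlo Tree Search (MCTS) is hard to analyze because the number of samples behind an estimate depends on that estimate's errors. With continuous actions, the number of estimates also grows with the budget.

Robust-Power-HOOT (Anonymous, 2026, henceforth *the source paper*) searches continuous actions by hierarchical optimistic optimization (HOO), subtracts robust penalties from edge values, and aggregates them by a power mean. Its main result, Theorem 2, bounds the bias of the root estimate. The proof carries polynomial tail bounds through random successor counts, empirical penalties, robust backups, and a division of actions into rarely and frequently sampled ones, and repeats this at every depth.

**Our approach.** Let $e_{j,k}$ be the error of action $j$ after $k$ samples, and put $W_j=\sup_k k^{1/r}|e_{j,k}|$. For any counts $N_j$ with sum $T$, however they were chosen,

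$$\sum_j \frac{N_j}{T}\,|e_{j,N_j}|^r\le \frac1T\sum_j W_j^r. \tag{1.1}$$

For a suitable $r$, a union bound shows that $\mathbb E W_j^r$ is bounded. The right side is then of order (number of actions)$/T$ in expectation, which suffices for the theorem.

**Scope of the guarantee.** The original theorem is conditional. Its Assumption 4 postulates concentration of the edge estimates and of their arithmetic mean at every node, including the root. Under these hypotheses no induction is needed, and Appendix A is the entire proof. Appendices B and C show that the argument stays short when that concentration has to be derived from the simulator samples.

**Contributions.**

- **A short proof.** Theorem 1 recovers the original result from two elementary lemmas.
- **No edge assumption.** Theorem 2 removes the edge-concentration and successor-count hypotheses.
- **No concentration assumption.** Theorem 3 analyzes HOO with aggregated counts from first principles. Proposition 1 shows that, with direct counts, the arithmetic hypothesis cannot be omitted.

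## 2 Related Work

**Polynomial concentration in MCTS.** Shah et al. (2019) developed the depthwise propagation of polynomial tails. It was extended to continuous actions by Mao et al. (2020), to stochastic power-mean search by Dam et al. (2024) and Dam (2025), and to robust backups by Dam et al. (2025). The closest argument to ours is Appendix F of the source paper. We keep, and reprove, its comparison of the power mean with the arithmetic mean, which follows Dam (2025). Inequality (1.1) replaces its weighted-error analysis.

**Pathwise arguments.** A union bound over sample counts is standard in bandit theory (Auer et al., 2002). For finite action sets, Tran et al. (2026) handle children shared between parents. Their analysis of full state merging also argues pathwise beyond a random threshold that has moments of every order. We use a threshold of this kind in Appendix C.

**Optimistic partitioning.** The cell counting in Lemma 4 adapts the proof of Theorem 6 of Bubeck et al. (2011). We do not invoke that theorem, the HOO theorem of Mao et al. (2020), or any lemma of the source paper.

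## 3 Problem and Robust Planning Target

Rewards lie in $[0,R_{\max}]$, the discount is $\gamma\in(0,1)$, and $V_{\max}=R_{\max}/(1-\gamma)$. At each depth $0\le h\le H$, states are grouped into finitely many nodes with fixed representatives. Querying the nominal model at node $v$ and action $a\in\mathcal A$ returns a reward $R$ and a successor node with law $\mu=\mu_{v,a}$.

At leaves, meaning terminal nodes and nodes of depth $H$, the target $V(v)\in[0,V_{\max}]$ is a baseline value. Elsewhere,

$$f_v(a)=\big[\mathbb E R-\overline\Delta_R\big]_++\gamma\Big[\sum_u\mu(u)V(u)-\overline\Delta_P\Big]_+,\qquad V(v)=\sup_a f_v(a). \tag{3.1}$$

This is the source paper's $\widetilde V^{\mathrm{ub},\psi}$. Each penalty is either a known *deterministic* number or a *plug-in* penalty, which is a fixed multiple of one of the following:

- the span or standard deviation of $R$;
- the standard deviation of $V$ under $\mu$;
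- the span or Lipschitz seminorm of $V$ on the support of $\mu$.

These cover the TV, $\chi^2$ and $W_1$ penalties. At a fixed node we write $f=f_v$ and $f^\star=V(v)$.

## 4 Robust-Power-HOOT

### 4.1 Backups

An internal node holds *records* $j=1,2,\dots$, numbered by creation. Record $j$ has an action $a_j$, and its simulator outputs are i.i.d. given $a_j$. Each output triggers a visit to the sampled child. After its $k$th sample, the record computes $\widehat Q_{j,k}$ by evaluating (3.1) with the empirical laws and the current child estimates. Its error is $e_{j,k}=\widehat Q_{j,k}-f(a_j)$. Children may be shared between records or copied.

After $t$ visits to the node, let $N_j$ be the sample count of record $j$ and $\mathcal L_t$ the set of active records. Put $T=\sum_{j\in\mathcal L_t}N_j$ and $w_j=N_j/T$. For a fixed $1\le p<\infty$, define

$$A_t=\sum_{j\in\mathcal L_t}w_j\widehat Q_{j,N_j},\qquad \widehat V_t=\Big(\sum_{j\in\mathcal L_t}w_j\widehat Q_{j,N_j}^{\,p}\Big)^{1/p}.$$

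At a leaf, $\widehat V_t$ averages $t$ i.i.d. evaluations in $[0,V_{\max}]$ with mean $V(v)$. All estimates lie in $[0,V_{\max}]$. The root is visited $n$ times.

### 4.2 Search procedure

Each internal node has a binary tree of action cells, whose top cell $\mathcal A$ is open from the start. An unopened cell has $B=+\infty$. Below the top, an open cell $P$ of depth $d$ has

$$U_P=\widehat f_P+\omega_t(N_P)+\nu_1\rho^d,\qquad B_P=\min\Big\{U_P,\max_{P'\text{ child of }P}B_{P'}\Big\},$$

where $\omega_t(N)=Ct^{b/\beta}N^{-\alpha/\beta}$, $C>0$ and $0<\rho<1$.

A visit descends through children of largest $B$ until it reaches an unopened cell or the cutoff depth $\bar H\ge1$. If that cell is unopened, it is opened and given a record with an action in the cell. The cell's record is then sampled. The cutoff does not decrease during a run. The active set consists of the records at the leaves of the open tree, although any larger set is allowed below.

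The source paper permits two counting conventions. With *direct counts*, $N_P$ and $\widehat f_P$ are the count and estimate of the cell's own record. With *aggregated counts*, $N_P$ is the total count of the records at or below $P$, and we take $\widehat f_P$ to be the count-weighted mean of their estimates.

## 5 Theoretical Analysis

**Proof roadmap.** Lemma 1 bounds the maximal error of one sequence, and Lemma 2 bounds the backup by maximal errors. Together they give Theorem 1. Adding Lemma 3 gives Theorem 2, and adding Lemma 4 gives Theorem 3.

**Conventions.** Errors at counts never reached are zero. We write $\|\cdot\|_m$ for the $L^m$ norm. Constants, including those hidden by $\lesssim$, are independent of the budget, local time, node and record.

**Parameters.** A node of depth $h$ uses $(\alpha,\beta,b)=(\alpha_{h+1},\beta_{h+1},b_{h+1})$ and a packing exponent $d'\ge0$. With $q=\beta/\alpha$ and $\lambda=b/\alpha$, the source paper's schedule reads

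$$b>3,\quad 1-\frac1q\le\lambda<1,\quad q\ge\max\{2,p\},\quad \beta_h=\frac{b-3}2,\quad \zeta_h=\frac{1-\lambda}{1+d'+q}.$$

Here $\alpha_0=\zeta_0\beta_0$, and $\alpha_h/\beta_h\le\min\{\zeta_h,\theta_*\}$ for $h\ge1$, with $\zeta_H=1/2$. The plug-in bottleneck $\theta_*$ is the minimum of $1/2$, of $1/4$ if a standard deviation is estimated, and of $1/\kappa_R$ if a reward span is estimated (see Assumption 3). This schedule is in force throughout.

**Definition 1 (Tails and maximal error).** A random sequence $x=(x_k)_{k\ge1}$ has *$(\alpha,\beta)$ tails* if $\mathbb P(|x_k|>z)\le ck^{-\alpha}z^{-\beta}$ for all $k$ and all $z>0$. Its *maximal error* of order $\theta$ is

$$W_\theta(x)=\sup_{k\ge1}k^\theta|x_k|.$$

The source paper requires the tail bound only for $z>k^{-\alpha/\beta}$. This is equivalent once $c\ge1$.

**Assumption 1 (Local HOO conditions).**

1. *Edges.* Each sequence $e_j=(e_{j,k})_k$ has $(\alpha,\beta)$ tails.
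2. *Arithmetic estimate.* $\mathbb P(|A_t-f^\star|>z)\le c\,(t^{\zeta_h}z)^{-\beta_h}$ for all $z>0$.
3. *Growth.* For constants $K,c_0>0$ and $0\le\kappa<1$,

$$|\mathcal L_t|\le Kt^\kappa,\qquad T\ge c_0t, \tag{5.1}$$

$$\zeta_h\,[\beta+p(\alpha-1)]\le\alpha(1-\kappa)-1. \tag{5.2}$$

These are the three items of the source paper's Assumption 4, which its main theorem imposes at every internal node. Its first item is conditional on the history at the record's creation, and averaging gives ours.

**Lemma 1 (Moments of the maximal error).** *If $x$ has $(\alpha,\beta)$ tails, $0<\theta<(\alpha-1)/\beta$ and $1\le m<\beta$, then $\|W_\theta(x)\|_m\lesssim1$.*

**Lemma 2 (Pathwise backup bound).** *Assume (5.1). Then at most $3Kt^\kappa$ records exist after $t$ visits. For $r\ge p$, put*

$$W_j=W_{1/r}(e_j),\qquad D_t=\Big(\frac1{c_0t}\sum_{j\le3Kt^\kappa}W_j^r\Big)^{1/r}.$$

*Then*

$$\sum_{j\in\mathcal L_t}w_jf(a_j)-D_t\;\le\;A_t\;\le\;\widehat V_t\;\le\;f^\star+D_t.$$

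**Theorem 1 (Root convergence).** *Let $\beta_0>1$. Suppose Assumption 1 holds at the root $v_0$, with items 2 and 3 required only at $t=n$. Then $\widehat V_n(v_0)-V(v_0)$ has $(\alpha_0,\beta_0)$ tails, and*

$$\big|\mathbb E\widehat V_n(v_0)-V(v_0)\big|\le\mathbb E\big|\widehat V_n(v_0)-V(v_0)\big|=O(n^{-\zeta}),\qquad \zeta=\frac{\alpha_0}{\beta_0}\in(0,1/2).$$

This contains Theorem 2 of the source paper, for both counting conventions and both kinds of penalty. The remaining results concern its hypotheses.

**Assumption 2 (HOO geometry and smoothness).** Let $g=f^\star-f$, and let $\ell$ be a dissimilarity on $\mathcal A$. Cells of depth $d$ have diameter at most $\nu_1\rho^d$ and contain pairwise disjoint balls of radius $\nu_2\rho^d$. The set $\{g\le4\nu_1\rho^d\}$ contains at most $O(\rho^{-dd'})$ disjoint balls of that radius. For all $a,a'$,

$$g(a')\le g(a)+\max\{g(a),\ell(a,a')\}.$$

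**Assumption 3 (Plug-in penalties).** If a transition penalty is estimated, all positive successor probabilities are at least $\mu_{\min}>0$. If a reward span is estimated, then for small $z$ the reward lies within $z$ of each endpoint of its support with probability at least $cz^{\kappa_R}$. The constants are uniform over edges.

These are the source paper's geometric and plug-in conditions. Assumption 3 is vacuous for deterministic penalties.

**Lemma 3 (Leaves and edges).** *Let $0<\theta<\theta_*$ and $m\ge1$. Every leaf satisfies $\|W_\theta(\widehat V-V)\|_m\lesssim1$. Under Assumption 3, if the children of record $j$ satisfy this bound, then $\|W_\theta(e_j)\|_m\lesssim1$.*

**Theorem 2 (Convergence without the edge assumption).** *Let $\beta_0>1$. Suppose Assumption 3 holds, and items 2 and 3 of Assumption 1 hold at every internal node and local time. Then the conclusions of Theorem 1 hold.*

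Neither theorem uses the source paper's successor-count condition, its Assumption 5. For the next two results, put

$$\xi_h=\frac{1-\lambda}{d'+q}>\zeta_h.$$

**Lemma 4 (Pathwise HOO regret).** *Consider a node of depth $h$ with aggregated counts, under Assumption 2. Suppose that the cutoff in force after $t\ge1$ visits satisfies $\rho^{\bar H}\le t^{-1/q}$. Suppose also that, for some integer $\tau\ge1$ and all $t\ge\tau$, every open cell satisfies*

$$\inf_Pf-\omega_t(N_P)\le\widehat f_P\le\sup_Pf+\omega_t(N_P). \tag{5.3}$$

*Then after $s$ visits, $\sum_jN_j\,g(a_j)\lesssim\tau+s^{1-\xi_h}$.*

**Theorem 3 (Convergence without concentration assumptions).** *Use aggregated counts. At every internal node and local time, suppose that Assumptions 2 and 3 hold, that the cutoff is as in Lemma 4, and that (5.1) holds with $\kappa<\lambda$. Then, for every $m\ge1$,*

$$\big\|\widehat V_n(v_0)-V(v_0)\big\|_m=O(n^{-\xi_0}).$$

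The cutoff and growth conditions can be enforced by design. Keep all records active, and at local visit $t$ use the cutoff $1+\lceil\log t/(q\log(1/\rho))\rceil$. Then (5.1) holds with $K=8$, $c_0=1$ and $\kappa=\log2/(q\log(1/\rho))$. We have $\kappa<\lambda$ whenever $q>1+\log2/\log(1/\rho)$.

**Proposition 1 (The arithmetic hypothesis cannot be omitted).** *With direct counts, Theorem 1 becomes false if item 2 of Assumption 1 is deleted, even when Assumptions 2 and 3 hold and $\rho^{\bar H}<n^{-1/q}$.*

## 6 Discussion and Limitations

The proof of Theorem 1 is short for two reasons. Inequality (1.1) removes the adaptive counts, and the original hypotheses already supply edge concentration at the root. Theorems 2 and 3 do not use the second fact.

Theorem 3 complements Theorem 1 and does not contain it, since it fixes a counting convention and requires $\kappa<\lambda$. As in the source paper, all results concern fixed representatives and the value of the projected finite-horizon target. They give no guarantee for the returned action. We do not claim that $\xi_0$ is optimal.

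## References

Anonymous. Robust-Power-HOOT: Monte Carlo tree search for continuous stochastic MDPs under model ambiguity. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12:1655–1695, 2011.

T. Dam. Power mean estimation in stochastic continuous Monte-Carlo tree search. *ICML*, 2025. arXiv:2609.06489.

T. Dam, O.-A. Maillard, and E. Kaufmann. Power mean estimation in stochastic Monte-Carlo tree search. *UAI*, 2024. arXiv:2406.02235.

T. Dam, K. Panaganti, B. Driss, and A. Wierman. Online robust reinforcement learning through Monte-Carlo planning. *ICML*, 2025. arXiv:2609.18599.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

W. Mao, K. Zhang, Q. Xie, and T. Başar. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. *NeurIPS*, 2020. arXiv:2006.04672.

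D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

T. Tran, V. B. Mai, H. Ta, and T. Dam. Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956, 2026.

# Supplementary Material

Appendix A proves the original theorem and is independent of the other two. Appendix B removes the edge assumption, and Appendix C treats the arithmetic assumption.

## A Root Convergence

*Proof of Lemma 1.* A union bound gives

$$\mathbb P(W_\theta(x)>z)\le cz^{-\beta}\sum_{k\ge1}k^{\theta\beta-\alpha}.$$

The series converges, so moments of order below $\beta$ are bounded. □

*Proof of Lemma 2.* An unopened cell is always preferred to its open sibling. So if a cell has exactly one open child, that child is a leaf of the open tree. Cells with two open children are fewer than leaves. Hence there are at most $3|\mathcal L_t|\le3Kt^\kappa$ records.

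By definition $N_j|e_{j,N_j}|^r\le W_j^r$, so the vector $(e_{j,N_j})_{j\in\mathcal L_t}$ has $L^r(w)$ norm at most $D_t$. Since $w$ is a probability vector, its $L^1(w)$ and $L^p(w)$ norms are also at most $D_t$. The $L^1(w)$ bound gives the first inequality. The second is Jensen's inequality. The third is Minkowski's inequality in $L^p(w)$, together with $0\le f(a_j)\le f^\star$. □

*Proof of Theorem 1.* By (5.2), $\zeta\beta<\alpha(1-\kappa)-1\le(\alpha-1)(1-\kappa)$. Since also $\alpha>3$, we can choose $r$ with

$$\frac\beta{\alpha-1}<r<\min\Big\{\beta,\frac{1-\kappa}\zeta\Big\}. \tag{A.1}$$

Then $r>q\ge p$, and $m=\max\{r,\beta_0\}$ is less than $\beta$. Item 1 and Lemma 1 give $\|W_j\|_m\lesssim1$. By the triangle inequality in $L^{m/r}$,

$$\|D_n\|_m\lesssim n^{-(1-\kappa)/r}\le n^{-\zeta}.$$

Lemma 2 gives $|\widehat V_n-f^\star|\le\max\{|A_n-f^\star|,D_n\}$. Apply item 2 to the first term and Markov's inequality of order $\beta_0$ to the second:

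$$\mathbb P\big(n^\zeta|\widehat V_n-f^\star|>z\big)\lesssim z^{-\beta_0}.$$

This is the tail claim. Since $\beta_0>1$, it also bounds the mean of $n^\zeta|\widehat V_n-f^\star|$. Finally, $0<\zeta<1/(1+q)<1/2$. □

## B Leaf and Edge Concentration

*Proof of Lemma 3.* Suppose that a sequence satisfies

$$\mathbb P(|x_k|>z)\lesssim\exp(-ckz^\sigma)\qquad\text{for all }k\ge1,\ z>0. \tag{B.1}$$

Since $e^{-y}\lesssim y^{-a}$, it has $(a,\sigma a)$ tails for every $a>0$. Lemma 1 with large $a$ then bounds every moment of $W_\theta(x)$ for $\theta<1/\sigma$. By Hoeffding (1963), the mean of $k$ i.i.d. variables in $[0,M]$ deviates from its expectation by more than $z$ with probability at most $2e^{-2kz^2/M^2}$. This is (B.1) with $\sigma=2$, and settles the leaves.

Fix a record, and let $\widehat\mu_k$ be its empirical successor law. Let $\delta_k$ be $\sum_u|\widehat\mu_k(u)-\mu(u)|$ plus the absolute errors of the sample means of $R$ and $R^2$. It satisfies (B.1) with $\sigma=2$.

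Put $Y=\sum_uW_\theta(\widehat V(u)-V(u))$, a finite sum over children, so that $\|Y\|_m\lesssim1$. Let $y_k(u)$ be the estimate read from child $u$ at the $k$th update. That child has had at least $k\widehat\mu_k(u)$ visits, so

$$\sum_u\widehat\mu_k(u)\,|y_k(u)-V(u)|\le Yk^{-\theta}. \tag{B.2}$$

The positive part is 1-Lipschitz. For deterministic penalties this gives $|e_{j,k}|\lesssim\delta_k+Yk^{-\theta}$, which proves the claim. Plug-in penalties add the following errors.

- *Transition penalties.* If $\delta_k\ge\mu_{\min}/2$, the error is $O(\delta_k)$ by boundedness. Otherwise $\widehat\mu_k$ has the same support as $\mu$ and is at least $\mu_{\min}/2$ there. Each statistic is Lipschitz in the values on this support, so by (B.2) replacing $y_k$ with $V$ costs $O(Yk^{-\theta})$. The span and seminorm are then exact.
- *Standard deviations.* The empirical variance of $R$ or of $V$ has error $O(\delta_k)$. The standard deviation therefore has error $O(\delta_k^{1/2})$, which satisfies (B.1) with $\sigma=4$.
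- *Reward span.* An error above $z$ requires all $k$ rewards to miss the $z/2$-neighborhood of one endpoint. This gives (B.1) with $\sigma=\kappa_R$ for small $z$. As the error is bounded, decreasing $c$ extends it to all $z$.

In each case that occurs, $\theta<\theta_*\le1/\sigma$. □

To pass from edges to nodes, we need a bound on $D_t$ for all $t$ at once. For $\varepsilon>0$, put $S=(\sum_{j\ge1}j^{-1-\varepsilon}W_j^r)^{1/r}$ and $\kappa'=\kappa(1+\varepsilon)$. Termwise comparison and the triangle inequality in $L^{m/r}$ give, for $m\ge r$,

$$\sum_{j\le3Kt^\kappa}W_j^r\lesssim t^{\kappa'}S^r,\qquad D_t\lesssim S\,t^{-(1-\kappa')/r},\qquad \|S\|_m\lesssim\sup_j\|W_j\|_m. \tag{B.3}$$

*Proof of Theorem 2.* We show by backward induction that nodes of depth $h\ge1$ satisfy $\|W_\theta(\widehat V-V)\|_m\lesssim1$ whenever $0<\theta<(\alpha_h-1)/\beta_h$ and $1\le m<\beta_h$. Lemma 3 covers the leaves.

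At an internal node of depth $h$, choose $r$ by (A.1) with $\zeta=\zeta_h$. The induction hypothesis and Lemma 3 bound every moment of $W_j$ of order below $\beta$. At the root this finishes the proof, since it was the only use of item 1 in Appendix A.

For $h\ge1$, take $\varepsilon$ so small that $(1-\kappa')/r\ge\zeta_h>\theta$. Lemma 2 and (B.3) give

$$W_\theta(\widehat V-f^\star)\lesssim W_\theta(A-f^\star)+S.$$

The first term is bounded in $L^m$ by item 2 and Lemma 1, because $\alpha_h\le\zeta_h\beta_h$. The second is bounded by (B.3) at order $\max\{r,\beta_h\}<\beta$. □

## C Local HOO Search

### C.1 Aggregated counts

*Proof of Lemma 4.* Write $\xi=\xi_h$ and $g_P=\inf_Pg$. For a cell of depth $d$, smoothness gives

$$\sup_Pg\le g_P+\max\{g_P,\nu_1\rho^d\}. \tag{C.1}$$

Consider visit $t+1\le s$ with $t\ge\tau$. By (5.3) and (C.1), $U_P\ge f^\star-2g_P$. Hence every cell containing an action $a$ has $B\ge f^\star-2g(a)$. Since $g(a)$ can be arbitrarily small, the selected cell of depth one has $B\ge f^\star$. The values $B$ do not decrease along the selected path. So each open cell $P$ of depth $d\ge1$ on that path has $U_P\ge f^\star$, and (5.3) yields

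$$g_P\le2\omega_t(N_P)+\nu_1\rho^d. \tag{C.2}$$

Call a cell of depth $d$ *good* if $g_P\le2\nu_1\rho^d$. By (C.1), its actions have gap at most $4\nu_1\rho^d$. There are therefore $O(\rho^{-dd'})$ good cells of depth $d$.

Follow the selected path from the top for as long as its cells are open and good, and let $d$ be the last depth reached. The action played has gap $O(\rho^d)$. Visits with $\rho^d\le t^{-\xi}$ thus cost $O(s^{1-\xi})$ in total.

For the other visits, $\rho^d>t^{-\xi}\ge t^{-1/q}$. So $d<\bar H$, and the path enters a child $P$ that is unopened or not good. In the first case $N_P=0$. In the second, (C.2) and $\omega_t(N)=C(t^\lambda/N)^{1/q}$ give $N_P\lesssim s^\lambda\rho^{-dq}$. Each such visit increases $N_P$, so $P$ accounts for $O(s^\lambda\rho^{-dq})$ of them. Their total cost is at most a constant times

$$\sum_{d:\ \rho^d>s^{-\xi}}\rho^d\cdot\rho^{-dd'}\cdot s^\lambda\rho^{-dq}\lesssim s^{\lambda+\xi(d'+q-1)}=s^{1-\xi}.$$

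The first $\tau$ visits cost at most $V_{\max}\tau$. □

*Proof of Theorem 3.* We show by backward induction that every moment of $W_{\xi_h}(\widehat V-V)$ is bounded at internal nodes of depth $h$. Since $\kappa<\lambda$, we can choose $r>q$ and $\varepsilon>0$ with

$$\eta:=\frac{1-\kappa'}r-\frac{1-\lambda}q>0.$$

We have $1/r<1/q\le\min\{\zeta_{h+1},\theta_*\}$. So the induction hypothesis, Lemma 3 and (B.3) bound every moment of $W_j$ and of $S$.

Apply (1.1) and Jensen's inequality to the records at or below an open cell $P$. Since $N_P\le t$ and $r>q$, their count-weighted mean absolute error is at most a constant times

$$S\Big(\frac{t^{\kappa'}}{N_P}\Big)^{1/r}\le S\,t^{-\eta}\Big(\frac{t^\lambda}{N_P}\Big)^{1/q}.$$

Thus (5.3) holds from some time $\tau\lesssim1+S^{1/\eta}$ onward. Lemma 2, Lemma 4 and (B.3) now give, for every $t$,

$$|\widehat V_t-f^\star|\le D_t+\frac1{c_0t}\sum_jN_j\,g(a_j)\lesssim(S+\tau)\,t^{-\xi_h},$$

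where we used $(1-\kappa')/r>(1-\lambda)/q\ge\xi_h$. Every moment of $S+\tau$ is bounded. □

### C.2 Direct counts

*Proof of Proposition 1.* Take $H=1$ and $\mathcal A=[0,1]$, with dyadic cells, $\ell(a,a')=|a-a'|$, $\nu_1=1$ and $\rho=1/2$. Let the baseline be zero, the reward $1+a$, and both penalties the constant $1$. Then $f(a)=a$, $f^\star=1$, and all edge errors vanish.

Take $p=d'=1$, $(\alpha,\beta,b)=(16,128,15)$ and $\bar H=1+\lceil\frac18\log_2n\rceil$. There are $M=2^{\bar H}\asymp n^{1/8}$ *bottom* cells, of depth $\bar H$. The other records number fewer than $M$, and each is sampled at most once. So all remaining hypotheses hold, with $\kappa=1/8$, $\beta_0=6$ and $\zeta=1/160$.

Let $n$ be large and put $L=n/(8M)$. Suppose that some bottom cell is sampled at most $L$ times. Every open cell on the path to it then always has $U\ge\omega_t(L)$, so the same holds on the selected path. Since $U_P\le\omega_t(N_P)+2$, a bottom cell with count $N\ge1$ can be selected at visit $t+1$ only if $\omega_t(N)+2\ge\omega_t(L)$. For $t\ge n/2$ this forces $N<2L$, because

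$$\omega_t(L)-\omega_t(2L)\gtrsim\big(n^{15/16}/n^{7/8}\big)^{1/8}\longrightarrow\infty.$$

The second half of the run would then contain at most $M(2L+1)+M=n/4+2M$ visits, which is impossible.

Hence every bottom cell is sampled more than $L$ times. Actions in $[0,1/2]$ therefore carry weight at least $ML/(2n)=1/16$. It follows that $\widehat V_n\le31/32$ for all large $n$, whereas $f^\star=1$. □
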